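# Hierarchy-Free Approximations Can Be Harder Than the Bilevel Programs They Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2023) bound a bilevel program with equilibrium constraints by two single-level problems, a $T$-step Cournot game and a $T$-step monopoly model. We show that these problems can be much harder than the program itself. We construct bilevel quadratic programs over boxes, with a convex upper-level objective and a well-conditioned lower level, that amount to minimizing $\frac12\|x\|^2$. For every $T\ge1$, it is $\Sigma_2^p$-hard to decide whether their Cournot game has an equilibrium, or even a local one, and NP-hard to compute their monopoly bound. We also locate, up to an absolute constant, the tolerance at which hardness begins. Suppose that the reduced objective is strongly convex and that $T$ steps shrink the followers' distance from equilibrium by a factor $\rho_T$. The worst-case threshold is then proportional to $\rho_T^2$ for the game and to $\rho_T$ for the monopoly model. A second family, with a smooth nonconvex upper-level objective, gives the same thresholds for global solutions under all the assumptions of the main theorem of Li et al.

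## 1 Introduction

A leader who influences a population of self-interested followers faces a problem of the form

$$
\min_{x\in\mathbb X,\ y^*\in\mathbb Y}\ l(x,y^*)\qquad\text{s.t.}\quad \langle f(x,y^*),\,y-y^*\rangle\ge0\quad\forall y\in\mathbb Y. \tag{1}
$$

To avoid differentiating through the equilibrium, Li et al. (2023) replace the followers' full response by $T$ steps of an adjustment process. In their Cournot game, the leader anticipates these steps from the current equilibrium. In their monopoly model, the leader also chooses where the steps start. They prove that solutions of the two models bracket the value of Problem (1). Under strong monotonicity, strong convexity and smoothness, the bracket closes exponentially in $T$.

The appeal of this scheme is that the two models look easier than Problem (1). However, the proposed algorithms target first-order conditions, which are shown to be sufficient only when the $T$-step objective is convex. This leads to our question: *can that hypothesis be dropped, at least when the bilevel program is itself easy?*

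**Our contribution.** We show that it cannot, unless P = NP.

1. For every $T\ge1$, existence of a $T$-step Cournot equilibrium is $\Sigma_2^p$-hard to decide, and the $T$-step monopoly bound is NP-hard to compute. This holds on bilevel quadratic programs whose solution is known in advance and whose $0$-step models are trivial.
2. We give two explicit tolerances above which the solution of Problem (1) already solves the two models approximately. Hardness holds at an absolute constant times these tolerances, uniformly in $T$ and in the dimension.
3. The quadratic programs have a nonsmooth adjustment map. The same thresholds hold, for global solutions, on smooth instances that satisfy every assumption of the main theorem of Li et al.

The first result reverses the intended order of difficulty. Bilevel programs over boxes, with a convex quadratic upper level and a strongly convex quadratic lower level, have their decision problem in NP: one guesses the active bounds and solves a convex quadratic program. In linear multilevel programming, $\Sigma_2^p$-hardness is the mark of a *third* level (Jeroslow, 1985). In this sense, the Cournot game adds a level to the hierarchy.

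**Organization.** Section 2 defines the models, and Section 3 reviews earlier work. Section 4 explains the mechanism on a small example. Section 5 states the results, and Section 6 concludes. The proofs are in Appendix A, and Appendix B treats other adjustment processes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\Pi_{\mathbb Y}$ for Euclidean projection. The maps $t_+=\max\{t,0\}$ and $t_-=(-t)_+$ act coordinatewise. For vectors $R\le R'$, the box between them is $[R,R']$. All constants hidden in $O(\cdot)$ are absolute.

## 2 Background

### 2.1 The Two Models

**Assumption 2.1.** The sets $\mathbb X$ and $\mathbb Y$ are compact and convex. The map $f$ is $\gamma$-strongly monotone and $L_y$-Lipschitz in $y$, and $L_x$-Lipschitz in $x$. The function $l$ is continuous, and $G_y$-Lipschitz in $y$. With $y^*(x)$ denoting the followers' unique equilibrium, $l^*(x)=l(x,y^*(x))$ is $\mu$-strongly convex.

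Let $x^*$ minimize $l^*$, and let $d_{\max}$ be the diameter of $\mathbb Y$. For a step size $0<r<2\gamma/L_y^2$, put

$$h(x,y)=\Pi_{\mathbb Y}\big(y-rf(x,y)\big).$$

Let $h^{(T)}(x,\cdot)$ be the $T$-fold iterate of $h(x,\cdot)$, and let $l^{(T)}(x,y)=l(x,h^{(T)}(x,y))$.

**$T$-step Cournot game.** A pair $(\bar x,y^*(\bar x))$ is an *$\epsilon$-equilibrium* if

$$l^*(\bar x)-l^{(T)}(x,y^*(\bar x))\le\epsilon\qquad\forall x\in\mathbb X. \tag{2}$$

The left side is the leader's gain from deviating to $x$. With $\epsilon=0$, this is the equilibrium defined by Li et al. A *local equilibrium* satisfies (2) with $\epsilon=0$ for all $x\in\mathbb X$ near $\bar x$.

**$T$-step monopoly model.** The leader minimizes $l^{(T)}$ over $\mathbb X\times\mathbb Y$. The minimum is a lower bound for Problem (1), with gap

$$\hat\delta^T=l^*(x^*)-\min_{\mathbb X\times\mathbb Y}l^{(T)}.$$

We denote by $\rho_T$ the least constant such that

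$$\|h^{(T)}(x,y)-y^*(x)\|\le\rho_T\|y-y^*(x)\|\qquad\forall x\in\mathbb X,\ y\in\mathbb Y.$$

The standard contraction estimate gives $\rho_T\le\eta^{T/2}$, where $\eta=1-2\gamma r+r^2L_y^2$.

### 2.2 Quantified Satisfiability

Let $\varphi(p,q)$ be a 3-CNF formula with $N$ clauses and two groups of variables. Fix $\nu\in(0,1]$. We call $\varphi$ *extendable* if every $p$ has a $q$ that satisfies all clauses. We call it *blocked* if, for some $p$, every $q$ violates at least $\nu N$ clauses.

**Proposition 2.2.** There are absolute constants $B\in\mathbb N$ and rational $\nu\in(0,1]$ such that the following hold for formulas in which each variable occurs at most $B$ times.

1. Distinguishing blocked formulas from extendable ones is $\Sigma_2^p$-hard (Haviv et al., 2007).
2. When there are no $p$-variables, distinguishing extendable formulas from blocked ones is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

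From now on, "formula" means such a formula. By repeating literals and enlarging $B$, we assume that each clause has exactly three literals, with occurrences counted by multiplicity. We delete unused variables, so at most $3N$ remain.

## 3 Challenges

***Accuracy of truncation.*** Most analyses of finite look-ahead concern its bias. Bolte et al. (2023) bound the error of truncated differentiation by a contraction factor. Ji et al. (2022) prove that a fixed number of inner steps leaves a nonvanishing error, and Zhou et al. (2026) sharpen the accompanying upper bounds. Liu et al. (2021) optimize the followers' starting point, as the monopoly model does. For unconstrained gradient descent, Bolte et al. (2025) show that doing so essentially erases the lower-level constraint.

***Hardness of exact models.*** Existence of equilibria is $\Sigma_2^p$-hard for integer programming games (Carvalho et al., 2020) and for games among several Stackelberg leaders (Carvalho et al., 2019). Polynomial bilevel programs (Bolte et al., 2024) and pessimistic multi-follower programs (Aussel et al., 2026) are also $\Sigma_2^p$-hard. In these results, the difficulty belongs to the underlying model. Condition (2) also has the form of performative stability, for which Anagnostides et al. (2026) prove PPAD-hardness.

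***Piecewise affine functions.*** The closest techniques concern a single quantifier. Testing first-order minimality of a piecewise affine function at a given point is coNP-hard (Tian and So, 2025). Deciding whether a ReLU network with one hidden layer takes a positive value is NP-hard (Froese et al., 2025). The combinatorial core of our monopoly result is a gap version of the latter fact.

**Our approach.** We need hardness that is absent with no look-ahead and with exact responses, yet present at every finite horizon $T\ge1$. For the game, we also need a second quantifier from a single leader with a strongly convex reduced objective. We know of no earlier $\Sigma_2^p$-hardness or NP-hardness result for the two models.

## 4 Motivation

**Example 4.1.** Let $x\in[0,1]$ and $y=(v,z_1,z_2)\in[-1,1]\times[0,1]^2$. The leader's cost is $l=\frac12x^2-\sqrt2(z_1+z_2)$. The followers minimize

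$$g=\tfrac{15}{32}(x-v)^2+\tfrac12(z_1^2+z_2^2)-\tfrac1{8\sqrt2}(z_1-z_2)(x-v).$$

Then $y^*(x)=(x,0,0)$ and $l^*(x)=\frac12x^2$. The $0$-step game has the optimal equilibrium $\bar x=0$.

After the leader moves, the follower $v$ needs time to catch up, and one of $z_1,z_2$ is positive in the meantime. Lemma A.5 gives, for every $T\ge1$,

$$l^{(T)}(x,y^*(\bar x))=\tfrac12x^2-\tau_T|x-\bar x|,\qquad\tau_T>0.$$

If $\bar x>0$, the leader gains by moving down. If $\bar x=0$, the leader gains by moving slightly up. Hence the game has no equilibrium at any horizon $T\ge1$.

**A key observation.** The projection in $h$ evaluates a ReLU network on the leader's displacement $x-\bar x$. Problem (1) never sees this network, because its output vanishes at equilibrium. Since the network is positively homogeneous, increasing $T$ only rescales the leader's incentives. We will encode $p$ in the position $\bar x$ and $q$ in the deviation from it.

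## 5 Main Results

### 5.1 Tolerances at Which the Models Are Easy

Define

$$\epsilon_C^T=\frac1{2\mu}\Big(\frac{G_yL_x\rho_T}{\gamma}\Big)^2,\qquad \epsilon_M^T=G_y\,d_{\max}\,\rho_T.$$

The following contraction estimate is our benchmark.

**Proposition 5.1.** Under Assumption 2.1, the pair $(x^*,y^*(x^*))$ is an $\epsilon_C^T$-equilibrium of the $T$-step Cournot game, and $0\le\hat\delta^T\le\epsilon_M^T$.

*Proof.* See Appendix A.1. ∎

At these tolerances, both models therefore reduce to minimizing the convex function $l^*$.

### 5.2 Hardness Below These Tolerances

**Definition 5.2.** An instance of Problem (1) is *elementary* if it has rational data and the following properties.

- The sets $\mathbb X$ and $\mathbb Y$ are bounded boxes, with $0\in\mathbb X$.
- The objective $l$ is $\frac12\|x\|^2$ plus a linear function of $y$.
- We have $f=\nabla_yg$ for a quadratic $g$ with $\frac45I\preceq\nabla_{yy}g\preceq\frac65I$, and the step size is $r=1$.
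- We have $y^*(x)=(x,0)$ and $l^*(x)=\frac12\|x\|^2$.

Elementary instances satisfy Assumption 2.1 and the step-size condition, and they have $x^*=0$. Their $0$-step game has the unique equilibrium $\bar x=0$, and their $0$-step monopoly model is separable and convex.

In the next three theorems, $c>0$ is an absolute constant.

**Theorem 5.3 (Cournot game).** A formula $\varphi$ can be mapped in polynomial time to an elementary instance such that, for all $T\ge1$ simultaneously:

1. if $\varphi$ is blocked, the $T$-step Cournot game has an equilibrium;
2. if $\varphi$ is extendable, the game has neither a local equilibrium nor a $c\,\epsilon_C^T$-equilibrium.

Consequently, for each $T\ge1$, it is $\Sigma_2^p$-hard to decide whether an equilibrium, a local equilibrium or a $c\,\epsilon_C^T$-equilibrium exists. It is also $\Sigma_2^p$-hard to decide whether *some* horizon $T\ge1$ admits an equilibrium.

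**Theorem 5.4 (Monopoly model).** A formula $\varphi$ without $p$-variables can be mapped in polynomial time to an elementary instance such that, for all $T\ge1$ simultaneously:

1. if $\varphi$ is blocked, then $\hat\delta^T=0$;
2. if $\varphi$ is extendable, then $\hat\delta^T>c\,\epsilon_M^T$.

Consequently, for each $T\ge1$, it is NP-hard to approximate the monopoly value within additive error $c\,\epsilon_M^T/2$.

*Proof of Theorems 5.3 and 5.4.* See Appendices A.2–A.4. ∎

The map $h$ in these instances is piecewise affine, as it is in the duopoly example of Li et al. Their Theorem 5.7 additionally requires $f$ to be $C^1$ and both $l$ and $h$ to be $C^2$, with bounds on their derivatives. These requirements do not remove the difficulty.

**Theorem 5.5 (Smooth instances).** Fix a rational $r\in(0,1)$ and a horizon $T\ge1$. Consider instances that satisfy Assumption 2.1, have boxes $\mathbb X\subseteq\mathbb Y$ and $f(x,y)=y-x$, and have a $C^2$, possibly nonconvex, objective $l$ given by a circuit of piecewise polynomial gates. These instances meet all the assumptions of Theorem 5.7 of Li et al., and $\rho_T=\eta^{T/2}$. Even when $l^*(x)=\frac12\|x\|^2$:

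1. it is $\Sigma_2^p$-hard to distinguish games with an equilibrium from games with no $c\,\epsilon_C^T$-equilibrium;
2. it is NP-hard to distinguish $\hat\delta^T>c\,\epsilon_M^T$ from $\hat\delta^T=0$.

*Proof.* See Appendix A.5. ∎

The instances in Theorem 5.5 depend on $T$, as do their second-derivative bounds. That theorem makes no claim about local equilibria.

**Summary.** Proposition 5.1 is the limit of efficient approximation up to a constant factor, unless P = NP. Moreover, unless NP = coNP, no sound and efficiently checkable proof system gives short proofs of $\hat\delta^T\le c\,\epsilon_M^T$ on all elementary instances with $\hat\delta^T=0$.

**Comparison.** These results do not contradict the gap theorem of Li et al., which takes solutions of the two models as given. They show that its assumptions guarantee neither a Cournot solution nor an efficiently computable monopoly value. Any feasible pair found by their Cournot algorithm still gives an upper bound, and the hard tolerances shrink exponentially with $T$. The practical effect is greater for the monopoly model, because its lower-bound guarantee applies to the global minimum.

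**Extensions.** Appendix B extends the hardness of existence to other step-size schedules. It also covers any fixed-coefficient projected method that passes a test with three followers.

## 6 Conclusion

Finite look-ahead makes the leader's objective depend on the followers' transient behavior. That behavior can encode a quantified Boolean formula even when the equilibrium response is linear and explicit. General guarantees for solving the two models below the thresholds of Section 5 therefore need further assumptions on $l^{(T)}$. It remains open whether the same hardness occurs in network design with total travel time as the objective.

## Appendix A Proofs in Section 5

### A.1 Proof of Proposition 5.1

Let $y=y^*(x)$ and $y'=y^*(x')$. Adding their variational inequalities and using strong monotonicity gives

$$\gamma\|y-y'\|^2\le\langle f(x',y')-f(x,y'),\,y-y'\rangle.$$

Hence $y^*$ is $(L_x/\gamma)$-Lipschitz. With $t=\|x-x^*\|$, we obtain

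$$l^{(T)}(x,y^*(x^*))\ge l^*(x)-\frac{G_yL_x\rho_T}{\gamma}t\ge l^*(x^*)+\frac\mu2t^2-\frac{G_yL_x\rho_T}{\gamma}t\ge l^*(x^*)-\epsilon_C^T.$$

For the monopoly model, $l^{(T)}(x,y)\ge l^*(x)-\epsilon_M^T$ everywhere, while $l^{(T)}(x^*,y^*(x^*))=l^*(x^*)$. ∎

### A.2 Encoding a Formula

Index the $p$-variables by $i$, the $q$-variables by $j$, and all variables by $k$. Let $M=\lceil\sqrt N\rceil$, so that $N\le M^2\le4N$. We use vectors

$$d=\big(d_0,\ (a_i,b_i)_i,\ (u_j)_j\big)\in\mathbb R^m,\qquad m\le6N+1.$$

Let $R\in\mathbb R^m$ have entry $2M$ in position $0$ and $2B$ elsewhere. Define the linear forms

$$s=d_0/M,\qquad\theta_i=b_i-a_i,\qquad\theta_j=2u_j-s.$$

For a literal $\lambda$ of variable $k$, put $\theta_\lambda=\theta_k$ if $\lambda$ is positive and $\theta_\lambda=-\theta_k$ otherwise. With $C$ ranging over the clauses, set

$$
\begin{aligned}
\Psi(d)&=\sum_C\Big(-s-\sum_{\lambda\in C}\theta_\lambda\Big)_++B\sum_k(|s|-|\theta_k|)_+,\\
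\Gamma_0(d)&=\nu Ns-\Psi(d),\\
\Gamma(d)&=\Gamma_0(d)+B\sum_i\big(|a_i|+|b_i|-3|a_i-b_i|\big)+(3B+5)\Big(Ns_-+\sum_j(u_j)_-\Big).
\end{aligned}
$$

All three functions are positively homogeneous.

**Lemma A.1.** Let $s\ge0$, and take an assignment that violates exactly $n$ clauses. Put $\omega_k=(\theta_k)_-$ if variable $k$ is true and $\omega_k=(\theta_k)_+$ if it is false. Then

$$\Psi(d)\ge2sn-2B\sum_k\omega_k.$$

If $\theta_k=s$ for all true variables and $\theta_k=-s$ for all false ones, then $\Psi(d)=2sn$.

*Proof.* A false literal $\lambda$ of variable $k$ satisfies

$$-\theta_\lambda=|\theta_k|-2\omega_k\ge s-(s-|\theta_k|)_+-2\omega_k.$$

Thus a violated clause contributes at least $2s$, less the sum of $(s-|\theta_k|)_++2\omega_k$ over its three literals. Each variable is charged at most $B$ times, which gives the inequality.

In the second case, the last sum in $\Psi$ vanishes. A clause with $t$ true literals contributes $(2-2t)_+s$. ∎

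**Lemma A.2.** Suppose there are no $p$-variables. If $\varphi$ is blocked, then $\Gamma_0\le0$ on $\mathbb R^m$. If $\varphi$ is extendable, then $\Gamma_0(d^\circ)=\nu N$ for some $d^\circ\in[0,R]$.

*Proof.* Let $\varphi$ be blocked. For $s<0$, use $\Psi\ge0$. For $s\ge0$, make $q_j$ true exactly when $\theta_j\ge0$. Then all $\omega_j$ vanish, so $\Psi\ge2\nu Ns$.

If $\varphi$ is extendable, take $s=1$ and let $u$ be the indicator vector of a satisfying assignment. ∎

The next lemma supplies the second quantifier. Define the gain

$$\Phi(\xi,d)=\Gamma(d)-\langle\xi,d\rangle-\tfrac12\|d\|^2,$$

and the constants $\zeta=\nu/(24B+80)$ and $c_0=\zeta^2$.

**Lemma A.3.** Let $\Xi=[0,R']$ with $R'\ge R$. Call $d$ feasible at $\xi$ if $\xi+d\in\Xi$.

1. If $\varphi$ is blocked, some $\xi\in\Xi$ has $\Phi(\xi,d)\le0$ for all feasible $d$.
2. If $\varphi$ is extendable, every $\xi\in\Xi$ has a feasible $d$ with $\Phi(\xi,d)>c_0N$.

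*Proof.* Write $\xi=(\xi_0,(\bar a_i,\bar b_i)_i,(\bar u_j)_j)$ and

$$J_i=B\big(|a_i|+|b_i|-3|a_i-b_i|\big)-\bar a_ia_i-\bar b_ib_i.$$

**Part 1.** Let $p$ witness that $\varphi$ is blocked. Set $(\bar a_i,\bar b_i)=(2B,0)$ if $p_i$ is true and $(0,2B)$ otherwise. Set the other coordinates of $\xi$ to zero. A feasible $d$ has $s\ge0$ and $u\ge0$, so the last term of $\Gamma$ vanishes.

If $p_i$ is true, feasibility gives $b_i\ge0$, and

$$
J_i=\begin{cases}-2Bb_i,&a_i\le0,\\-2B(b_i-a_i),&0\le a_i\le b_i,\\-4B(a_i-b_i),&a_i\ge b_i.\end{cases}
$$

Hence $J_i\le-2B(a_i-b_i)_+=-2B\omega_i$. By symmetry, $J_i\le-2B\omega_i$ also when $p_i$ is false.

Make $q_j$ true exactly when $\theta_j\ge0$, so that $\omega_j=0$. The assignment $(p,q)$ violates at least $\nu N$ clauses. Lemma A.1 yields

$$\Phi(\xi,d)\le\nu Ns-2\nu Ns+2B\sum_i\omega_i+\sum_iJ_i\le0.$$

**Part 2.** Suppose that $\Phi(\xi,d)\le\zeta^2N$ for all feasible $d$. We test three deviations.

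*Step 1: $\xi_0$ and $\bar u$ are small.* Take $d_0=-\xi_0$, $u=-\bar u$ and $a=b=0$. Then $\theta_i=0$ and $|\theta_j|\le2|u_j|+|s|$, so

$$\Psi(d)\le4N|s|+2B\sum_j|u_j|+3BN|s|.$$

Since $s\le0$, $u\le0$ and $\nu\le1$, the last term of $\Gamma$ ensures $\Gamma(d)\ge0$. Therefore $\frac12(\xi_0^2+\|\bar u\|^2)\le\Phi(\xi,d)\le\zeta^2N$. Using Cauchy–Schwarz for the sum, we get

$$\xi_0\le M,\qquad M\xi_0\le3\zeta N,\qquad\sum_j\bar u_j\le3\zeta N. \tag{3}$$

*Step 2: most pairs have a large coordinate.* Put $\Delta_i=(2B-\max\{\bar a_i,\bar b_i\})_+$. Take $d_0=0$, $u=0$ and $a_i=b_i$. All $\theta_k$ vanish, so

$$\Phi(\xi,d)=\sum_i\big(2B|a_i|-(\bar a_i+\bar b_i)a_i-a_i^2\big).$$

If $\min\{\bar a_i,\bar b_i\}\ge\Delta_i/2$, choose $a_i=-\Delta_i/2$. The summand is then at least $\Delta_i^2/4$. Otherwise $\bar a_i+\bar b_i<2B-\Delta_i/2$, and we choose $a_i=\Delta_i/4$. The summand is then at least $\Delta_i^2/16$.

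Both choices are feasible. Thus $\sum_i\Delta_i^2\le16\zeta^2N$, and

$$\sum_i\Delta_i\le7\zeta N. \tag{4}$$

*Step 3: a satisfying assignment is profitable.* Make $p_i$ true exactly when $\bar a_i\ge\bar b_i$, and choose $q$ so that all clauses hold. Then reset $q_j$ to false whenever $\bar u_j>1$. The resulting assignment violates at most $B\sum_j\bar u_j$ clauses.

Let $s=\nu/14$ and $d_0=Ms$. Set $u_j=s$ if $q_j$ is true and $u_j=0$ otherwise. For a true $p_i$, set

$$(a_i,b_i)=\begin{cases}(-s,0),&\bar a_i\ge s,\\(0,s),&\bar a_i<s.\end{cases}$$

For a false $p_i$, exchange the roles of the two coordinates. This deviation is feasible: $\xi_0\le M$, and every other coordinate that increases starts at a value of at most $1$. Also, $\theta_k=\pm s$ according to the assignment.

In the first case above, $J_i=-(2B-\bar a_i)s\ge-\Delta_is$. In the second, $\Delta_i>2B-s$ and $J_i\ge-(2B+s)s\ge-2\Delta_is$. The same bounds hold for a false $p_i$. Lemma A.1, (3) and (4) now give

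$$
\begin{aligned}
\Phi(\xi,d)&\ge\nu Ns-(2B+1)s\sum_j\bar u_j-2s\sum_i\Delta_i-sM\xi_0-\tfrac12(M^2+3N)s^2\\
&\ge Ns\big(\nu-(6B+20)\zeta-\tfrac72s\big)=\frac{\nu^2N}{28}>\zeta^2N.
\end{aligned}
$$

This is a contradiction. ∎

### A.3 Realizing the Encoding by Followers

Call a matrix $W$ *balanced* if $W^{\mathsf T}W=I$ and its rows can be split into pairs of opposite vectors. Since $t_+-(-t)_+=t$, a balanced matrix satisfies

$$W^{\mathsf T}(We)_+=e/2\qquad\forall e. \tag{5}$$

We write $|W|$ for the entrywise absolute value of $W$.

**Lemma A.4.** For $F\in\{\Gamma,\Gamma_0\}$, one can compute in polynomial time a balanced $W\in\mathbb Q^{K\times m}$ and a vector $w\in\mathbb Q^K$ such that

$$F(d)=\langle w,(Wd)_+\rangle,\qquad K=O(N),\qquad\|w\|_\infty=O(1),\qquad\big\||W|R\big\|_\infty=O(1).$$

*Proof.* Use the identities $t=t_+-(-t)_+$, $|t|=t_++(-t)_+$ and

$$(|s|-|\theta|)_+=\tfrac12|\theta+s|+\tfrac12|\theta-s|-|\theta|.$$

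Split each term that carries a factor $N$ into $N$ copies. This writes $F$ as a sum of $O(N)$ positive parts of nonzero linear forms, with bounded weights. In the variables $(s,a,b,u)$, each form has at most seven nonzero coefficients, all bounded integers. Each variable other than $s$ appears in $O(1)$ forms.

For each form, add with weight zero all other forms obtained by changing signs of its nonzero coefficients. The forms now come in opposite pairs. View them as the rows of a matrix $W_0$ acting on $d$. Then $W_0^{\mathsf T}W_0$ is diagonal. Its entry for $d_0$ is $M^{-2}$ times an even integer of size $O(N)$. Every other diagonal entry is an even integer of size $O(1)$.

Choose an even constant $D$ such that $D^2$ exceeds all these entries. Add zero-weight pairs $\pm s$, $\pm a_i$, $\pm b_i$ and $\pm u_j$ until every diagonal entry equals $D^2$. This takes $O(N)$ pairs. Finally, divide the rows by $D$ and multiply the weights by $D$.

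The last bound holds because each row has at most seven nonzero entries, all bounded, and its entry in column $0$ is $O(1/M)$. ∎

Now take any balanced $W$, any $w$ and any $R>0$, and put $F(d)=\langle w,(Wd)_+\rangle$. Fix $\rho=1/8$ and $Z\ge\||W|R\|_\infty$. Let

$$\mathbb X=[0,R],\qquad\mathbb V=[-R,R],\qquad\mathbb Y=\mathbb V\times[0,Z]^K.$$

Writing $y=(v,z)$ and $e=x-v$, define

$$l=\tfrac12\|x\|^2-\langle w,z\rangle,\qquad g=\tfrac12\big(1-\tfrac\rho2\big)\|e\|^2+\tfrac12\|z\|^2-\rho\langle z,We\rangle. \tag{6}$$

**Lemma A.5.** With $f=\nabla_yg$ and $r=1$, instance (6) has the four properties in Definition 5.2, and $L_x/\gamma\le3/2$. For every $T\ge1$:

1. There is $\tau_T\in[\rho^T/2,\rho^T]$ such that $l^{(T)}(x,(v,0))=\frac12\|x\|^2-\tau_TF(x-v)$ for all $x\in\mathbb X$ and $v\in\mathbb V$.
2. If $F\le0$ everywhere, then $l^{(T)}\ge0$ on $\mathbb X\times\mathbb Y$.
3. We have $\rho_T\le2\rho^T$.

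*Proof.* The Hessian of $g$ in $(e,z)$ is

$$I-\rho\begin{pmatrix}I/2&W^{\mathsf T}\\W&0\end{pmatrix}.$$

The block matrix has norm at most $3/2$, so the spectrum lies in $[13/16,19/16]\subset[4/5,6/5]$. The unconstrained minimizer $(e,z)=0$ is feasible. Hence $y^*(x)=(x,0)$ and $l^*(x)=\frac12\|x\|^2$. Since $\nabla_xf=-\nabla_vf$, we have $L_x\le6/5$.

One step of $h$ is

$$v_{t+1}=\Pi_{\mathbb V}\big(x-\tfrac\rho2e_t-\rho W^{\mathsf T}z_t\big),\qquad z_{t+1}=\rho(We_t)_+. \tag{7}$$

The upper bound on $z$ never binds, because $\rho\|We_t\|_\infty\le2\rho Z$. Thus $l^{(T)}=\frac12\|x\|^2-\rho F(e_{T-1})$ from any starting point, which proves claim 2. By (5), we also have

$$W^{\mathsf T}z_t=\tfrac\rho2e_{t-1}\qquad(t\ge1). \tag{8}$$

For claim 1, let $z_0=0$ and define

$$\pi_t=\rho^t\Big(\tfrac23+\tfrac13\big(-\tfrac12\big)^t\Big)\in[\rho^t/2,\rho^t].$$

These numbers satisfy $\pi_0=1$, $\pi_1=\rho/2$ and $\pi_{t+1}=\frac\rho2\pi_t+\frac{\rho^2}2\pi_{t-1}$. Each point $x-\pi_te_0$ lies on the segment between $x$ and $v_0$, so $\Pi_{\mathbb V}$ fixes it. Induction using (7) and (8) gives $e_t=\pi_te_0$. Claim 1 follows with $\tau_T=\rho\pi_{T-1}$.

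For claim 3, take any $y\in\mathbb Y$ and let $E=\frac{\sqrt5}2\|y-y^*(x)\|$. Since $x\in\mathbb V$ and projection is nonexpansive, $\|e_0\|\le E$ and $\|e_1\|\le\rho E$. By (8),

$$\|e_{t+1}\|\le\tfrac\rho2\|e_t\|+\tfrac{\rho^2}2\|e_{t-1}\|\qquad(t\ge1).$$

Hence $\|e_t\|\le\rho^tE$ for all $t$, and $\|z_T\|\le\rho\|e_{T-1}\|\le\rho^TE$. Therefore $\rho_T\le\sqrt{5/2}\,\rho^T$. ∎

### A.4 Proofs of Theorems 5.3 and 5.4

Use instance (6) with the data of Lemma A.4 and $Z=\||W|R\|_\infty$. It is elementary and does not depend on $T$. We have $\mu=1$, $G_y=\|w\|=O(\sqrt N)$ and $d_{\max}^2=4\|R\|^2+KZ^2=O(N)$. Write $\tau=\tau_T$. Lemma A.5 gives $\rho_T\le4\tau$, so

$$\epsilon_C^T=O(N\tau^2),\qquad\epsilon_M^T=O(N\tau). \tag{9}$$

*Proof of Theorem 5.3.* Take $F=\Gamma$. Substitute $\bar x=\tau\xi$ and $x=\tau(\xi+d)$. By Lemma A.5 and homogeneity,

$$l^*(\bar x)-l^{(T)}(x,y^*(\bar x))=\tau^2\Phi(\xi,d).$$

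Since $\tau\le1$, Lemma A.3 applies to $\Xi=[0,R/\tau]$. If $\varphi$ is blocked, it provides an equilibrium. If $\varphi$ is extendable, every $\bar x$ admits a gain larger than $c_0N\tau^2$. By (9), this is at least $c\,\epsilon_C^T$ for a small absolute $c$.

In the extendable case, the profitable deviation $d$ also satisfies

$$\Phi(\xi,td)\ge t\,\Phi(\xi,d)>0\qquad\forall t\in(0,1].$$

Each $td$ is feasible by convexity. Hence no local equilibrium exists. The hardness claims follow from Proposition 2.2(1). ∎

*Proof of Theorem 5.4.* Take $F=\Gamma_0$. If $\varphi$ is blocked, Lemmas A.2 and A.5(2) give $\hat\delta^T=0$. If $\varphi$ is extendable, Lemma A.5(1) gives

$$l^{(T)}\big(0,(-d^\circ,0)\big)=-\tau\nu N.$$

By (9), $\hat\delta^T>c\,\epsilon_M^T$ for a small absolute $c$. Now apply Proposition 2.2(2). ∎

### A.5 Proof of Theorem 5.5

For $f=y-x$ and $\mathbb X\subseteq\mathbb Y$, we have $\gamma=L_x=L_y=1$ and $y^*(x)=x$. The map $h=(1-r)y+rx$ is affine on $\mathbb X\times\mathbb Y$. All required derivative bounds hold by compactness. With $\tau=(1-r)^T$,

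$$x-h^{(T)}(x,y)=\tau(x-y),\qquad\rho_T=\tau=\eta^{T/2}.$$

In both constructions, $\mathbb Y=[-R,R]$.

For $F\in\{\Gamma,\Gamma_0\}$, take $(W,w)$ from Lemma A.4. Choose a rational $\delta\in(0,1]$, of polynomial bit length, such that

$$(2\|w\|_1+1)\delta\le\tau c_0N/2. \tag{10}$$

Let $\sigma$ vanish on $(-\infty,0]$, have derivative $3(t/\delta)^2-2(t/\delta)^3$ on $[0,\delta]$, and have derivative $1$ beyond $\delta$. Then $\sigma$ is $C^2$, $0\le\sigma'\le1$ and $t_+-\delta\le\sigma(t)\le t_+$. The function

$$\tilde F(d)=\langle w,\sigma(Wd)\rangle-\delta\|w\|_1$$

satisfies $F-2\delta\|w\|_1\le\tilde F\le F$ and $\|\nabla\tilde F\|\le\|w\|=O(\sqrt N)$.

**Cournot game.** Let $\mathbb X=[0,\tau R]$. Define $\tilde\Phi$ as $\Phi$ with $\tilde\Gamma$ in place of $\Gamma$. The coordinatewise map

$$\operatorname{clip}(t)=t-\sigma(t-R)+\sigma(-t-R)$$

is $C^2$ and $1$-Lipschitz. It is the identity on $[-R,R]$, and its values have norm $O(\sqrt N)$. Set

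$$d=\operatorname{clip}\Big(\frac{x-y}{\tau^2}\Big),\qquad\xi=\frac x\tau-d,\qquad l(x,y)=\tau^2\Big(\tfrac12\|\xi\|^2-\sigma\big(\tilde\Phi(\xi,d)\big)\Big).$$

At $y=x$, we have $d=0$ and $\tilde\Phi(\xi,0)\le0$, so $l^*(x)=\frac12\|x\|^2$. Both $\xi$ and $d$ have norm $O(\sqrt N)$ and are $\tau^{-2}$-Lipschitz in $y$. The chain rule gives $G_y=O(\sqrt N)$, and hence $\epsilon_C^T=O(N\tau^2)$.

Let $\bar x=\tau\xi'$ and $x=\tau(\xi'+d')$ lie in $\mathbb X$. Then $d'\in[-R,R]$ and $x-h^{(T)}(x,\bar x)=\tau^2d'$. At $y=h^{(T)}(x,\bar x)$, we therefore have $(\xi,d)=(\xi',d')$, so

$$l^*(\bar x)-l^{(T)}(x,\bar x)=\tau^2\sigma\big(\tilde\Phi(\xi',d')\big).$$

Apply Lemma A.3 with $\Xi=[0,R]$. If $\varphi$ is blocked, some $\bar x$ makes this gain zero for all $x$. If $\varphi$ is extendable, (10) shows that every $\bar x$ admits a gain larger than $\tau^2c_0N/2$. This proves claim 1.

**Monopoly model.** Let $\mathbb X=[0,R]$ and

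$$l(x,y)=\tfrac12\|x\|^2-\sigma\big(\tilde\Gamma_0(x-y)\big).$$

Again $l^*(x)=\frac12\|x\|^2$, and $\epsilon_M^T=O(N\tau)$. If $\varphi$ is blocked, the second term vanishes identically by Lemma A.2, so $\hat\delta^T=0$. If $\varphi$ is extendable, (10) and $c_0\le\nu$ give $l^{(T)}(0,-d^\circ)\le-\tau\nu N/2$. This proves claim 2. ∎

## Appendix B Other Adjustment Processes

A *fixed-coefficient projected method* produces a finite list of points, beginning with the followers' current decision. Each new point is one of the following:

- the projection of an earlier point onto $\mathbb Y$;
- an affine combination of earlier points, plus a linear combination of their values under $f(x,\cdot)$.

The coefficients are fixed rationals, and the output is a projected point. This class includes momentum, extragradient and variable step sizes.

To *test* such a method, run it on Example 4.1 with $\mathbb Y=\mathbb R\times\mathbb R_+^2$, at $x=1$, starting from $y=0$. The method passes if its output has $z\ne0$, that is, if $z$ is not exactly at equilibrium.

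**Proposition B.1.** Replace $h^{(T)}$ by any fixed-coefficient projected method that passes the test. Then existence of a Cournot equilibrium is $\Sigma_2^p$-hard to decide. This holds for instances with the lower-level objective in (6), with $\mathbb Y=\mathbb R^m\times\mathbb R_+^K$, with convex quadratic $l$, and with strongly convex quadratic $l^*$. Every nonempty sequence of projected gradient steps with rational step sizes in $(0,1]$ passes.

*Proof.* Let $W$ be balanced, start from $(\bar x,0)$, and put $d=x-\bar x$. We claim that every point produced has the form

$$v=x-\pi d,\qquad z=\alpha(Wd)_++\beta(-Wd)_+,$$

where the rationals $\pi,\alpha,\beta$ do not depend on $W$ or $d$. Initially they are $1,0,0$. At such a point, (5) gives

$$f_v=\Big(-\big(1-\tfrac\rho2\big)\pi+\tfrac\rho2(\alpha-\beta)\Big)d,\qquad f_z=(\alpha-\rho\pi)(Wd)_++(\beta+\rho\pi)(-Wd)_+.$$

The permitted combinations therefore preserve the form. Projection replaces $(\alpha,\beta)$ by $(\alpha_+,\beta_+)$, because $(Wd)_+$ and $(-Wd)_+$ have disjoint supports. This proves the claim.

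At the output, $\alpha,\beta\ge0$, and passing the test means that $\tau=\alpha+\beta>0$. The output satisfies $z=\tau(Wd)_+-\beta Wd$. Take $(W,w)$ representing $\Gamma$, let $\mathbb X=[0,\tau R]$, and set

$$l=\tfrac12\|x\|^2-\langle w,z\rangle-\beta\langle w,Wx\rangle.$$

The leader's objective in the game is then

$$\tfrac12\|x\|^2-\tau\Gamma(x-\bar x)-\beta\langle w,W\bar x\rangle.$$

The last term does not depend on $x$. After rescaling by $\tau$, the gain from a deviation is $\tau^2\Phi$. Lemma A.3 and Proposition 2.2(1) give the hardness claim.

Finally, a projected gradient step of size $r\in(0,1]$ maps $(\pi,\alpha,0)$, with $\pi>0$ and $\alpha\ge0$, to

$$\Big(\big(1-r+\tfrac{r\rho}2\big)\pi+\tfrac{r\rho}2\alpha,\ \ (1-r)\alpha+r\rho\pi,\ \ 0\Big).$$

The first two entries are positive, so every nonempty sequence of such steps passes. ∎
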